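# Order-Optimal Isolation of Elephant Flows in Heavy-Tailed Poisson Traffic at the Cutoff Sampling Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Elephant flow detection is usually judged by how accurately it names the largest flows, although its purpose is to improve quality of service. We determine how much information that purpose requires. We consider one link with Poisson flow arrivals, load $\rho\ge1/2$ and a fixed number $q\ge2$ of strict-priority queues. Flows in a queue share bandwidth equally, and a detector may move flows only to lower priority. For every size distribution, even a detector that knows the entire future leaves $\Omega((1-\rho)^{-1/q})$ flows active on average. Under a heavy-tail condition that covers power laws of index $1<\alpha<2$, the same order is attained without per-flow counters or size thresholds, by demoting a flow whenever one of its packets is sampled. For such traffic we find the optimum, up to constants, under every cap on the sampling rate. This exposes a cutoff rate beyond which further information is worth only a constant factor. A feedback rule that reads only idle timers almost surely settles at order-optimal rates. Finally, for two queues and a power law of non-integer index $\alpha>1$, demotion at the $k$-th sample of a constant-rate sampler first matches the oracle's order at $k=\lfloor\alpha\rfloor$.**

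## I. Introduction

A router with a single queue scales well, but it cannot protect small flows from large ones. A router that schedules each flow separately gives the best *Quality of Service (QoS)*, at a price in complexity. Gudibanda, Ros-Giralt and Lethin [1] present elephant flow detection as a compromise between these designs: sample a few packets, identify the large flows, and move them to a low-priority queue. Following [2], they ask for the least information that this requires. They argue that traffic has a *cutoff sampling rate*, analogous to the Nyquist rate, and that a detector should find this rate by itself, with no size threshold.

In [1] and [2] the cutoff is defined by the probability of naming the largest flows correctly. This leaves the architectural question open. How much QoS can a few queues deliver with a perfect detector, and how much sampling is needed to obtain it?

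We answer both questions in the standard flow-level model of a link. Flows arrive as a Poisson process, flows in one queue share bandwidth equally, and QoS is measured by mean flow completion time. By Little's law this is proportional to the mean number of active flows, which is $\rho/(1-\rho)$ for one queue at load $\rho$.

We show that with $q$ strict-priority queues and one-way demotion, no detector can reduce this number below order $(1-\rho)^{-1/q}$. The bound holds for every size distribution, even if the detector knows all sizes and all future arrivals. We then show that on heavy-tailed traffic (Definition 3), one sampled packet per demotion attains this order.

The resulting cutoff has a simple description. With two queues, it is the sampling rate at which *the fraction of time the mouse queue is empty equals the square root of the fraction of time the link is idle*. A router can measure both fractions without knowing anything about flow sizes.

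## II. Related Work

One line of work studies detectors. The idea of sending every sampled flow to a low-priority queue is due to Psounis et al. [3], whose SIFT scheduler takes the sampling rate as an input. Our cascade repeats their step over several queues, so the queue index behaves like a Morris counter [4]. Adjusting the sampling rate by feedback comes from [1], [2]. Our contribution is to prove that this design is order-optimal and to identify its rates.

A second line studies schedulers. Multilevel processor sharing with fixed size thresholds is classical [5], [6], and PIAS [7] uses such thresholds in data centers. The best two-level threshold for hyperexponential sizes is studied in [8]. Scully and Harchol-Balter [9] evaluate numerically how many priority levels are needed. Chen and Dong [10] and Liu et al. [11] give heavy-traffic guarantees for priority rules that are supplied with sizes or size advice.

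Without a limit on queues, the shortest remaining processing time (SRPT) policy is optimal [12]. For Pareto sizes of index $1<\alpha<2$, it keeps $\Theta(\log\frac1{1-\rho})$ flows active as $\rho\to1$ [13]. Bansal, Kamphorst and Zwart [14] show that randomized multilevel feedback is within a factor $O(\log\frac1{1-\rho})$ of SRPT in heavy traffic. Their result allows renewal arrivals, but it uses exact per-flow counters, unboundedly many queues and a finite moment of order above two.

To our knowledge, earlier work neither bounds arbitrary clairvoyant demotion rules in our model nor shows that packet sampling can match them. Our upper bound uses the known branching representation of processor sharing [15].

## III. Mathematical Framework

### A. Theory of Elephant Flow Isolation under Partial Information

Flows arrive at an initially empty link of speed 1 as a Poisson process of rate $\Lambda$. Their sizes are independent copies of a random variable $X>0$. We assume $\rho=\Lambda\mathbb EX\in[1/2,1)$ and $q\ge2$, and write

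$$\varepsilon=1-\rho,\qquad R=\varepsilon^{-1/q}.$$

We use two classical facts about an M/G/1 queue with arrival rate $\lambda$, size $Y$ and load $\varrho<1$ [5]. Its mean workload is $\lambda\mathbb EY^2/(2(1-\varrho))$. Under processor sharing, its mean number of jobs is $\varrho/(1-\varrho)$.

*Definition 1: Router and cost.* A router keeps each active flow in one of $q$ queues and gives equal rates to flows in the same queue. It uses the full link whenever a flow is active, and it makes finitely many moves in bounded time. All paths are right-continuous. If $N(t)$ is the number of active flows, the *cost* is

$$\bar N=\liminf_{T\to\infty}\frac1T\int_0^T\mathbb EN(t)\,dt .$$

The link is busy a fraction $\rho$ of the time, so $\bar N\ge1/2$.

*Definition 2: Detectors.* A *priority router* serves its lowest-numbered nonempty queue, and its detector moves flows only to higher-numbered queues.

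- An *oracle detector* may place and demote flows by any rule, with full knowledge of the past and the future.
- For a *sampling detector of rate $p$*, each flow carries independent Poisson marks, $p$ per unit of size. A flow starts in queue 1 and cannot be moved before its first mark is transmitted. There is no other restriction.

By thinning the marks, the second class includes adaptive samplers whose rate never exceeds $p$, whatever inference they perform. Let $N^*(q,p)$ be the infimum of the cost over this class, and $N^*(q,\infty)$ the infimum over oracle detectors.

*Definition 3: Heavy-tailed traffic.* Traffic is *heavy-tailed* if

$$\kappa=\sup_{x>0}\frac{\mathbb E[\min(X,x)^2]}{2x\,\mathbb E(X-x)^+}<\infty .$$

The constant $\kappa$ does not depend on the load. It is finite if $P(X>x)\asymp x^{-\alpha}$ with $1<\alpha<2$, since numerator and denominator then both have order $x^{2-\alpha}$ for large $x$. Here $\asymp$ denotes equality up to constant factors.

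*Definition 4: Cutoff sampling rate.* Let $\xi$ be a unit exponential variable, and set

$$\sigma(x)=1-\Lambda\mathbb E\min(X,x)=\varepsilon+\Lambda\mathbb E(X-x)^+,\qquad s(p)=\mathbb E\,\sigma(\xi/p).$$

Thus $s(p)$ is the fraction of time that queue 1 is empty if flows leave it at their first mark. It increases continuously from $\varepsilon$ to $s(\infty)=1$. The *cutoff sampling rate* $p_c$ is the solution of $s(p_c)=\varepsilon^{1/q}$.

***Theorem 1: Optimal QoS under partial information.*** There is an absolute constant $c>0$ such that, for all $q\ge2$, $\rho\in[1/2,1)$ and $p\in(0,\infty]$,

$$\frac{c}{q^8}\Big(\varepsilon^{-1/q}+\frac1{s(p)}\Big)\le N^*(q,p)\le40q^4(1+\kappa)\Big(\varepsilon^{-1/q}+\frac1{s(p)}\Big).$$

The lower bound holds for every size distribution.

Fix $q$ and a heavy-tailed distribution. Below $p_c$, the optimal cost has order $1/s(p)$, so it is governed by the sampling rate. From $p_c$ upward, it is within a constant factor of the oracle's cost at every load. The rest of this section proves the theorem.

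### B. Limits of an Oracle Detector

The backlog of the link builds up on many time scales. Among $q+1$ scales, two must keep a substantial part of their backlog in the same queue. We show that this is impossible unless many flows are active.

The argument also covers designs without strict priority or one-way demotion. An *anonymous router* may choose the queue of each new flow and divide the link among the queues in any way. At any time, it may also move a uniformly drawn member of one queue to any other queue. Its decisions may depend on the entire input, private randomness, its earlier decisions and the history of the queue lengths. It is not told which flows were drawn.

Let $X_f$ be the size of flow $f$ and $y_f(t)$ its remaining size. Fix $K\ge1$, and call a time $t$ *calm* if $N(t)\le K$. Let $\tau=\tau(f,g)$ be the first calm time at which $f$ and $g$ are in the same queue, allowing $f=g$. For $x\ge0$, put

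$$w_x(f,g)=y_f(\tau)\,y_g(\tau)\,\mathbf 1\{\max(y_f(\tau),y_g(\tau))\ge x\},$$

with $w_x(f,g)=0$ if there is no such time. For a set $B$ of flows, put $S_B(x)=\sum_{g\in B}X_g^2\,\mathbf 1\{X_g\ge x\}$.

*Lemma 1: Cost of sharing a queue.* Fix the input and a finite set $B$ of flows. For every priority router and every anonymous router,

$$\mathbb E\sum_{f,g\in B}w_x(f,g)\le3qK\,S_B(x).$$

*Proof:* Fix $g$. Call $f\ne g$ a *partner* of $g$ if $\tau=\tau(f,g)$ exists and $y_f(\tau)\le y_g(\tau)$. Call the partner *open* from $\tau$ until it departs. At most $K$ partners are open at once, because all of them were active at the latest of their times $\tau$, which was calm.

Call a partner *paid* if $g$ receives at least $y_f(\tau)$ service while $f$ is open. Each unit of service to $g$ counts for at most $K$ partners. Hence the sum of $y_f(\tau)$ over paid partners is at most $KX_g$.

In a priority router, suppose that $g$ is not moved while $f$ is open. Then $f$ is never served faster than $g$ while both are active, so $f$ is paid. Since $g$ moves at most $q-1$ times, at most $(q-1)K$ partners are unpaid. Each of them has $y_f(\tau)\le X_g$.

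In an anonymous router, condition on the history up to $\tau$ and exchange the roles of $f$ and $g$ in all later draws. This preserves the law of the run. Until one of the two flows has received a further $y_f(\tau)$, it also preserves all queue lengths and decisions, and it exchanges the service of the two flows. So $f$ is paid with conditional probability at least $1/2$.

In both cases, the sum of $y_f(\tau)$ over all partners has mean at most $qKX_g$. Charge each pair of distinct flows to the one with the larger remaining size at $\tau$, breaking ties arbitrarily. If $w_x\ne0$, that flow has size at least $x$. Including the diagonal terms gives the bound $(2qK+1)S_B(x)$. ∎

The time scales will be the busy periods of slightly faster links. We identify a busy period $B$ with the set of flows that arrive in it, and write $L_B$ for its length.

*Lemma 2: Busy periods of a faster link.* Let $\delta\ge\varepsilon$ and $0<\eta<1$, and feed the same flows to a link of speed $1+\delta$. There is $\ell\ge0$ with the following properties.

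- Busy periods shorter than $\ell$ occupy at most a fraction $\eta$ of the time.
- Let $J(x)$ be the long-run total of $S_B(x)/L_B$ per unit time, taken over busy periods with $L_B\ge\ell$. Then $J(x)\le18\delta^2/\eta$ for all $x\ge0$.

*Proof:* See Appendix A. ∎

*Lemma 3: Oracle bound.* For every size distribution, every priority router and every anonymous router has $\bar N\ge c'R/q^8$, where $c'>0$ is an absolute constant.

*Proof:* Assume $\bar N<\infty$, and set $K=16\bar N$ and $\eta=1/(48q)$. Take any numbers $1=\delta_0\ge\delta_1\ge\dots\ge\delta_q\ge\varepsilon$. A *$j$-period* is a busy period of the link of speed $1+\delta_j$. Each $j$-period lies inside a $(j+1)$-period, because a slower link has a larger workload. Let $\ell_j$ and $J_j$ be given by Lemma 2, and put $x_j=\eta\delta_j\ell_j/(2qK)$.

A fraction $\rho/2\ge1/4$ of all times $t$ lie in a $0$-period. Such a time lies in nested periods $B_0\subseteq\dots\subseteq B_q$, of lengths $L_0,\dots,L_q$. Call it *good* if

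- $t$ is calm;
- $B_j$ began at least $\eta L_j$ before $t$, for $0\le j\le q$;
- $L_j\ge\ell_j$, for $1\le j\le q$.

Consider horizons along which the lower limit defining $\bar N$ is attained. By Markov's inequality and Lemma 2, the expected fraction of good times is asymptotically at least

$$\tfrac14-\tfrac1{16}-(2q+1)\eta\ge\tfrac18 .$$

Let $t$ be good. Since $B_j$ began, the faster link has been continuously busy with flows of $B_j$. At the real link, these flows therefore have total remaining size at least $\eta\delta_jL_j$. Some queue holds at least a fraction $1/q$ of this amount.

There are $q+1$ indices and $q$ queues, so the same queue does this for two indices $i<j$. At most $K$ flows are active, so those with remaining size below $x_j$ hold at most $\eta\delta_jL_j/(2q)$ in total. Since remaining sizes never increase,

$$\sum_{f\in B_i,\ g\in B_j}\frac{w_{x_j}(f,g)}{\delta_i\delta_jL_iL_j}\ge\frac{\eta^2}{2q^2}.\tag{1}$$

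Fix $i<j$ and a $j$-period $B$ with $L_B\ge\ell_j$. Integrate the left side of (1) over the times of $B$ that lie in an $i$-period. Integration over each $i$-period cancels the factor $1/L_i$, and each flow belongs to exactly one $i$-period. The integral therefore equals $\sum_{f,g\in B}w_{x_j}(f,g)/(\delta_i\delta_jL_B)$.

Apply Lemma 1, sum over periods and over pairs $i<j$, and divide by the horizon. This gives

$$\frac{\eta^2}{16q^2}\le3qK\sum_{i<j}\frac{J_j(x_j)}{\delta_i\delta_j}.\tag{2}$$

Now choose $\delta_j=R^{-j}$. By Lemma 2, each of the at most $q^2$ terms in the sum is at most $18/(\eta R)$. Hence $K\ge\eta^3R/(864q^5)$, which proves the claim. ∎

Some restriction on moves is necessary. A router that could promote and demote chosen flows without limit could run SRPT with two queues.

### C. Limits of a Sampling Detector

*Lemma 4: Sampling bound.* Every sampling detector of rate $p$ has $\bar N\ge1/s(p)-1$.

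*Proof:* Feed a reference processor-sharing queue with the part of each flow that precedes its first mark. This queue has load $1-s(p)$.

Let $U(t)$ be the set of active flows in the router whose first mark has not been transmitted. They all lie in queue 1, so each receives rate at most $1/|U(t)|$. As long as the reference queue contains only flows of $U(t)$, it serves each of its flows at least as fast as the router does. Hence no flow leaves $U(t)$ before it leaves the reference queue. By induction over arrivals and departures, the inclusion always holds. The reference queue has $1/s(p)-1$ flows on average. ∎

### D. The Sampling Cascade

*Definition 5: Sampling cascade.* A *cascade* with rates $p_1,\dots,p_{q-1}\in(0,\infty)$ is a priority router in which every flow starts in queue 1. The traffic of queue $j<q$ is sampled at rate $p_j$, and a sampled flow moves to queue $j+1$.

Equivalently, a flow leaves queue $j$ when its attained service reaches $\Theta_j=\sum_{i\le j}\xi_i/p_i$. Here the $\xi_i$ are independent unit exponentials, $\Theta_0=0$ and $\Theta_q=\infty$.

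We first analyze any priority router in which each flow receives service $Y_j$ in queue $j$, where the vectors $(Y_1,\dots,Y_q)$ are i.i.d. across flows and independent of the arrival times. This covers cascades and all fixed-threshold rules. Put

$$\varepsilon_j=1-\Lambda\mathbb E(Y_1+\dots+Y_j),\qquad R_j=\varepsilon_{j-1}/\varepsilon_j .$$

Then $\varepsilon_j$ is the fraction of time that queues $1,\dots,j$ are all empty. We have $\varepsilon_0=1$ and $\prod_jR_j=1/\varepsilon$.

Fix $j$, and write

$$A=Y_1+\dots+Y_{j-1},\quad Y=Y_j,\quad a=\Lambda/\varepsilon_{j-1},\quad V=a\,\mathbb EA^2 .$$

For $v\ge0$ let $h(v)=aP(Y>v)$, so that $\int h=1-1/R_j$. Let $u=\sum_{n\ge1}h^{*n}$, where $*$ denotes convolution. Norms are $L^2$ norms.

*Lemma 5: Occupancy of one queue.* The mean number $\bar N_j$ of flows in queue $j$ satisfies

$$R_j-1+V\|u\|^2\le\bar N_j\le2R_j+2V\|u\|^2+Vh(0)+a\,\mathbb E[A;Y>0].$$

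*Proof:* Attribute each arrival to a flow in service, chosen in proportion to the service rates. Each flow then has children at Poisson rate $\Lambda$ per unit of its own service, and a busy period becomes a branching tree [15].

We use one identity for such trees. Let $F$ and $G$ be nonnegative numbers or functions. Suppose that each is a contribution of the root plus the corresponding quantities of the children's subtrees, shifted to their birth points. Let $\bar F$ and $\bar G$ be the conditional means given the root's pair $(A,Y)$, and let $m<1$ be the mean number of children. The covariance formula for Poisson sums gives $\mathbb E\langle F,G\rangle=\mathbb E\langle\bar F,\bar G\rangle+m\,\mathbb E\langle F,G\rangle$. Applying this recursion generation by generation, with monotone convergence, yields

$$\mathbb E\langle F,G\rangle=\frac{\mathbb E\langle\bar F,\bar G\rangle}{1-m}.\tag{3}$$

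*Times when the first $j-1$ queues are empty.* Consider a busy period of the first $j$ queues. Let a virtual clock $v$ advance at the service rate of one flow in queue $j$, and let $Z(v)$ be the number of flows in that queue. The clock stops while an earlier queue is busy. So a flow born at $v$ has a Poisson$(\Lambda A)$ number of children at $v$. It then occupies queue $j$ during $[v,v+Y)$, where it has children at rate $\Lambda$.

Taking means gives $\Lambda\mathbb EZ=h+h*(\Lambda\mathbb EZ)$, and hence $\Lambda\mathbb EZ=u$. Therefore

$$\bar Z=\phi_Y+Au,\qquad\text{where }\phi_Y=\mathbf 1_{[0,Y)}+\mathbf 1_{[0,Y)}*u .$$

While queue $j$ is served, $dt=Z\,dv$, so its occupancy integrates to $\|Z\|^2$. These busy periods start at rate $\Lambda\varepsilon_j$, and here $1-m=\varepsilon_j$. By (3), the mean occupancy of queue $j$ over the times when the earlier queues are empty is

$$n=a\,\mathbb E\|\phi_Y+Au\|^2 .$$

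The same calculation for a single processor-sharing queue with arrival rate $a$ and size $Y$ shows that $a\,\mathbb E\|\phi_Y\|^2=R_j-1$. All terms are nonnegative, so $n$ lies between $R_j-1+V\|u\|^2$ and twice this amount.

*The remaining times.* A busy period of the first $j-1$ queues is started by a Poisson arrival, and its length $L$ is independent of the past. The flows that it finds in queue $j$ stay there throughout. They therefore again contribute $n$ on average.

Let $Q$ be the number of flows that enter queue $j$ during this period. Their total waiting time within the period is at most $LQ$. We have $\bar L=A/\varepsilon_{j-1}$ and $\bar Q=\mathbf 1\{Y>0\}+h(0)A$. These periods start at rate $\Lambda\varepsilon_{j-1}$. By (3), the entering flows add at most

$$\Lambda\varepsilon_{j-1}\mathbb E[LQ]=a\,\mathbb E[A;Y>0]+Vh(0)$$

to the time average. ∎

Let $\hat h$ be the Fourier transform of $h$. For $\omega>0$, put

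$$D(\omega)=1-\int_0^\infty e^{-\omega v}h(v)\,dv\in[1/R_j,\,1].$$

*Lemma 6: Spectral estimate.* We have

$$\|u\|^2\le\int_0^\infty\frac{|\hat h(\omega)|^2}{D(\omega)^2}\,d\omega,\qquad\frac{|\hat h(\omega)|}{D(\omega)}\le\min\Big(\frac1{D(\omega)},\frac{4h(0)}\omega\Big).$$

*Proof:* With $t=\omega Y$,

$$\operatorname{Re}(1-\hat h)+\operatorname{Im}(1-\hat h)-D=\frac a\omega\,\mathbb E\big[2-\sin t-\cos t-e^{-t}\big].$$

The bracket vanishes at $0$ together with its derivative, and it is convex on $[0,\pi/2]$. Beyond $\pi/2$ it is at least $2-\sqrt2-e^{-\pi/2}>0$. It is thus nonnegative, and $|1-\hat h|\ge D/\sqrt2$. The first claim follows from $\hat u=\hat h/(1-\hat h)$ and Plancherel's formula $\|u\|^2=\pi^{-1}\int_0^\infty|\hat u|^2$.

For the second claim, assume $h(0)>0$ and put $b=\omega/h(0)$. Then $|\hat h|\le\min(1,2/b)$. Since $h\le h(0)$ and $\int h\le1$, we also have $D\ge1-(1-e^{-b})/b\ge b/(b+2)$. The ratio is therefore at most $4/b$. ∎

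We now specialize to cascades. Define

$$M=\sup_{x>0}\frac{\Lambda\mathbb E[\min(X,x)^2]}{2x\,\sigma(x)} .$$

This number is finite for every size distribution, and $M\le\kappa$.

Let $W\in(0,\infty]$ be an independent variable with $P(W>x)=\sigma(x)$. It has density $\Lambda P(X>x)$ and an atom $\varepsilon$ at infinity. For a cascade,

$$\varepsilon_j=P(W>\Theta_j)=\mathbb E\big[1-e^{-p_j(W-\Theta_{j-1})^+}\big].\tag{4}$$

Thus $\varepsilon_j$ depends only on $p_1,\dots,p_j$. As a function of $p_j$ it is continuous and concave, and it increases from $\varepsilon$ to $\varepsilon_{j-1}$.

We also need one elementary fact. If $G$ is the distribution function of a sum of $m$ independent exponentials, then

$$G(z)/z^m\text{ is nonincreasing in }z.\tag{5}$$

This follows by rescaling the integral that defines $G(z)$ to the unit simplex.

*Lemma 7: Cost of a cascade.* For every size distribution and all rates,

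$$\sum_{j=1}^q(R_j-1)\le\bar N\le40q^2(1+M)\sum_{j=1}^qR_j .$$

*Proof:* The lower bound follows from Lemma 5. For the upper bound, note that $\bar N_1=R_1-1$. Fix $j\ge2$, and put $T=\Theta_{j-1}$ and $\mu=\mathbb ET$. We repeatedly use Chebyshev's association inequality for monotone functions of one variable.

*Step 1: the backlog of the earlier queues.* Let $T'=T+\xi/\omega$, with $\xi$ a fresh unit exponential. Since $A+\min(Y,\xi/\omega)\le\min(X,T')$, we have $\varepsilon_{j-1}D(\omega)\ge\mathbb E\sigma(T')$. Since $\sigma$ is nonincreasing,

$$\Lambda\mathbb EA^2\le\Lambda\mathbb E[\min(X,T')^2]\le2M\,\mathbb E[T'\sigma(T')]\le2M\,\mathbb ET'\,\mathbb E\sigma(T').$$

Hence

$$V\le2M(\mu+1/\omega)D(\omega).\tag{6}$$

Letting $\omega\to\infty$ gives $V\le2M\mu$.

*Step 2: the norm of $u$.* By (6) and Lemma 6,

$$\frac{|\hat h|}{D}\le\min\Big(R_j,\frac{4M}{V\omega}\Big)\ \text{ for }\omega\le\frac1\mu,\qquad\frac{|\hat h|}{D}\le\min\Big(\frac{4M\mu}V,\frac{4h(0)}\omega\Big)\ \text{ for }\omega\ge\frac1\mu .$$

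Since $\int_0^\infty\min(b,b'/\omega)^2d\omega=2bb'$, we obtain $V\|u\|^2\le8MR_j+32M\mu h(0)$. Association also gives $a\,\mathbb E[A;Y>0]=a\,\mathbb E[T;X>T]\le\mu h(0)$. By Lemma 5,

$$\bar N_j\le(2+16M)R_j+(1+66M)\,\mu h(0).\tag{7}$$

*Step 3: the rate of entry into queue $j$.* Fix $i<j$. Let $W'$ have the law of $W-\Theta_{i-1}$ conditioned to be positive. Let $G$ be the distribution function of $\Theta_{j-1}-\Theta_{i-1}$, and let $G_1(z)=(1-e^{-p_iz})^+$. With $G'(\infty)=0$,

$$\mathbb EG'(W')=\frac{\Lambda P(X>T)}{\varepsilon_{i-1}},\qquad\mathbb EG(W')=\frac{\varepsilon_{j-1}}{\varepsilon_{i-1}},\qquad\mathbb EG_1(W')=\frac1{R_i}.$$

By (5), $G'(z)\le(j-i)G(z)/z$. The ratio $G/G_1$ is nondecreasing, because it is a mixture over $v\ge0$ of the nondecreasing functions $G_1(z-v)/G_1(z)$. Association under the law of $W'$ weighted by $G_1$ therefore gives

$$h(0)=\frac{\mathbb EG'(W')}{\mathbb EG(W')}\le(j-i)\frac{\mathbb E[G_1(W')/W']}{\mathbb EG_1(W')}\le(j-i)\,p_iR_i .\tag{8}$$

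As $\mu=\sum_{i<j}1/p_i$, it follows that $\mu h(0)\le\sum_{i<j}(j-i)R_i$. Summing (7) over $j$ bounds $\bar N$ by $\big[2+16M+(1+66M)q^2/2\big]\sum_jR_j$, which proves the claim. ∎

*Proof of Theorem 1:* The lower bound follows from Lemmas 3 and 4 and from $\bar N\ge1/2$.

For the upper bound, choose the rates in order. Let $p_j$ be the smaller of $p$ and the rate that gives $R_j=(\varepsilon_{j-1}/\varepsilon)^{1/(q-j+1)}$. The latter rate exists by (4). Induction gives $\varepsilon_j\le\varepsilon^{j/q}$. Hence $R_q\le R$, and $R_j\le R$ whenever $p_j<p$.

Suppose instead that $p_j=p$, and let $G$ be the distribution function of $\Theta_{j-1}$. By (5) and association on $[0,z]$,

$$P(\Theta_j<z)\ge G(z)\int_0^z(1-v/z)^{j-1}pe^{-pv}\,dv\ge\frac{G(z)(1-e^{-pz})}j .$$

Put $z=W$ and use association once more. This gives $\varepsilon_j\ge\varepsilon_{j-1}s(p)/j$, so $R_j\le q/s(p)$.

Thus $\sum_jR_j\le q^2(R+1/s(p))$. Lemma 7 and $M\le\kappa$ complete the proof. ∎

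## IV. Methods and Implementation

### A. Parameterless Choice of the Sampling Rates

The product of the $R_j$ is fixed by the load. By Lemma 7, the cost on heavy-tailed traffic has the order of their sum. The rates should therefore be *balanced*, meaning that $\varepsilon_j=\varepsilon^{j/q}$ for every $j$. This condition involves only idle times, and Algorithm 1 enforces it approximately by feedback. A *cycle* is an idle period of the link together with the busy period that follows it.

**Algorithm 1:** balance_sampling_rates()

```
1  Start with arbitrary positive rates p[1], ..., p[q-1];
2  for n = 1, 2, ... do
3      Run the cascade for an epoch of 2^n cycles;
4      for 1 ≤ j ≤ q do
5          e[j] = fraction of the epoch with queues 1..j all empty;
6      for 1 ≤ j < q do
7          r = e[j] / e[q]^(j/q);
8          if r < 1/2 then double p[j] and leave this loop;
9          if r > 2 then halve p[j] and leave this loop;
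```

The only per-flow state is the queue index of each demoted flow. The algorithm is not given the load, the size distribution or any size threshold.

### B. Convergence

***Theorem 2: Convergence of the feedback rule.*** For every size distribution, almost surely, Algorithm 1 changes its rates finitely often. The final rates satisfy $1/2\le\varepsilon_j/\varepsilon^{j/q}\le2$ for all $j$, and

$$\lim_{T\to\infty}\frac1T\int_0^TN(t)\,dt\le160q^3(1+M)\,\varepsilon^{-1/q}.$$

On heavy-tailed traffic, this is within a factor depending only on $q$ and $\kappa$ of the optimal oracle cost.

*Proof:* The cycle length $H$ has finite mean and does not depend on the rates. Given the past, the cycles of an epoch are i.i.d. In each cycle, the time during which queues $1,\dots,j$ are empty is at most $H$ and has mean $\varepsilon_j\mathbb EH$.

In epoch $n$, discard the cycles with $H>2^n$. The probability that any cycle is discarded is at most $2^nP(H>2^n)$. The truncated averages have bias at most $\mathbb E[H;H>2^n]\to0$ and variance at most $2^{-n}\mathbb E[H^2;H\le2^n]$. The probability and variance bounds are summable in $n$ and do not depend on the rates. Since $\varepsilon_j\ge\varepsilon$, Chebyshev's inequality and the Borel–Cantelli lemma give $e[j]/\varepsilon_j\to1$ almost surely, with $\varepsilon_j$ evaluated at the current rates.

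Put $\chi_j=\varepsilon_j/\varepsilon^{j/q}$, so that $\chi_0=1$. Suppose that $p_1,\dots,p_{j-1}$ have settled and that $\chi_{j-1}\ge1/2$. Index $j$ is then tested in every later epoch.

By (4), doubling or halving $p_j$ changes $\chi_j$ by a factor of at most 2. Once the measurement errors are small, a doubling can therefore never be followed by a halving, or conversely. Infinitely many doublings would give $\chi_j\to R\chi_{j-1}>1/2$. Infinitely many halvings would give $\chi_j\to R^{j-q}<1$. Both contradict the tests. So $p_j$ settles, and its final value has $\chi_j\in[1/2,2]$.

By induction all rates settle, with $R_j\le4R$. There are countably many possible final rate vectors and settling epochs. The strong law over cycles therefore shows that the time average converges to the cost of the final cascade. Lemma 7 bounds this cost, and Lemma 3 gives the comparison with the oracle. ∎

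## V. Results

In Sections V-A and V-C, $q$ and the size distribution are fixed and $\rho\to1$.

### A. Power-Law Traffic

Let $P(X>x)\asymp x^{-\alpha}$ with $1<\alpha<2$. For $p\le1$,

$$s(p)-\varepsilon=\Lambda\int_0^\infty(1-e^{-px})P(X>x)\,dx\asymp p^{\alpha-1}.$$

Theorem 1 then gives

$$N^*(q,p)\asymp\varepsilon^{-1/q}+\min\big(\varepsilon^{-1},p^{1-\alpha}\big),\qquad p_c\asymp\varepsilon^{1/(q(\alpha-1))}.$$

So the cutoff rate tends to zero as the link saturates.

Algorithm 1 settles at $p_1\asymp p_c$. Its other rates are $O(p_c)$, since (8) applied to queue $j+1$ with $i=1$ reads $p_j(R_j-1)\le jp_1R_1$.

Accurate classification is not needed for this performance. At the cutoff, flows are demoted from queue 1 at a rate of order $p_c$. Flows large enough to be sampled reliably, those of size at least $1/p_c$, arrive only at a rate of order $p_c^\alpha$. They form a vanishing fraction of the demoted flows.

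### B. Arbitrary Size Distributions

*Corollary 1: Comparison with per-flow scheduling.* For every size distribution and every $\rho\in[1/2,1)$, the balanced cascade satisfies

$$\bar N\le120q^3\varepsilon^{-1/q}\,\bar N_{\mathrm{SRPT}} .$$

*Proof:* Under any policy, $\sum_f\min(y_f(t),x)$ is at most $xN(t)$. It jumps by $\min(X,x)$ at arrivals and decreases at rate at most 1. It therefore dominates the workload of the M/G/1 queue with sizes $\min(X,x)$, whose mean is $\Lambda\mathbb E[\min(X,x)^2]/(2\sigma(x))$.

Hence $M\le\bar N_{\mathrm{SRPT}}$, and so $1+M\le3\bar N_{\mathrm{SRPT}}$. Apply Lemma 7 with $R_j=R$. ∎

For fixed $q$, Lemma 3 and the Pareto result of [13] show that no priority or anonymous router improves the exponent $1/q$. Taking $q=1+\lceil\ln(1/\varepsilon)\rceil$ gives a factor $O(\log^3(1/\varepsilon))$, with $\lceil\log_2q\rceil$ bits per flow and no moment assumption beyond a finite mean.

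For fixed-threshold rules, Lemma 5 and the arithmetic-geometric mean inequality give the explicit bound $\bar N\ge q(\varepsilon^{-1/q}-1)$. At 99% load, one queue holds 99 flows on average. No fixed threshold brings two queues below 18, whatever the size distribution.

### C. Number of Samples per Elephant

For lighter tails, a single sample demotes too many mice. Take $q=2$, and let the *$k$-sample rule* demote a flow at its $k$-th sample, with a constant sampling rate that may depend on the load.

***Theorem 3: Samples needed to match the oracle.*** Let $P(X>x)\asymp x^{-\alpha}$, where $\alpha>1$ is not an integer. Then, as $\rho\to1$,

$$N^*(2,\infty)\asymp\varepsilon^{-\max(1/2,\ 1-1/\alpha)} .$$

With a suitable sampling rate, the $\lfloor\alpha\rfloor$-sample rule attains this order. For $1\le k<\lfloor\alpha\rfloor$, the $k$-sample rule is worse by a positive power of $1/\varepsilon$ at every sampling rate.

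*Proof:* See Appendix B. ∎

## VI. Conclusions

For a link with Poisson arrivals, heavy-tailed sizes and a fixed number of priority queues, we have determined up to constants the best QoS that one-way demotion can provide under each cap on the sampling rate. A cutoff rate exists, and it is characterized by idle times alone. At that rate, demoting every sampled flow is within a constant factor of an oracle.

Our constants are large, and we have not tried to optimize them. Theorem 1 caps the instantaneous sampling rate. Whether a state-dependent sampler can use a much smaller average rate remains open, as do networks of links and non-stationary arrivals.

## Appendix

### A. Proof of the Busy Period Lemma

Put $\psi(z)=(1+\delta)z-\Lambda(1-\mathbb Ee^{-zX})$. Its derivative increases from $d=\delta+\varepsilon\le2\delta$ to $1+\delta$.

A busy period consists of the transmission of its first flow, of size $X$, and a Poisson$(\Lambda X/(1+\delta))$ number of independent copies of a busy period. For $z>0$ and $\beta=\psi(z)$, this decomposition gives the classical formula $\mathbb E[e^{-\beta L}\mid X]=e^{-zX}$.

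Let $\varphi$ satisfy $0\le\varphi(y)\le y+y^2$. Then $\Gamma=\mathbb E[e^{-\beta L}\sum_{g\in B}\varphi(X_g)]$ is finite, and the same decomposition gives

$$\Gamma=\mathbb E[\varphi(X)e^{-zX}]+\frac{\Lambda\mathbb E[Xe^{-zX}]}{1+\delta}\,\Gamma .$$

Busy periods start at rate $\Lambda d/(1+\delta)$. By the renewal reward theorem, the total of $e^{-\beta L_B}\sum_{g\in B}\varphi(X_g)$ per unit time is

$$\frac{d\,\Lambda\mathbb E[\varphi(X)e^{-zX}]}{\psi'(z)}.\tag{9}$$

Choose $z_0$ with $\psi'(z_0)=ed/\eta$, and set $\ell=1/\psi(z_0)$. If no such $z_0$ exists, set $z_0=\infty$ and $\ell=0$, in which case the first claim is trivial.

For $\varphi(y)=y/(1+\delta)$, the sum over $B$ equals $L_B$, and (9) is at most $d/\psi'(z)$. Periods shorter than $\ell$ have $e^{-L_B/\ell}\ge1/e$. They therefore occupy at most a fraction $ed/\psi'(z_0)=\eta$ of the time.

Next take $\varphi(y)=y^2\mathbf 1\{y\ge x\}$, and integrate (9) over $0<\beta<1/\ell$, using $d\beta=\psi'(z)\,dz$. Keeping only the periods with $L_B\ge\ell$ gives

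$$(1-e^{-1})J(x)\le d\,\Lambda\mathbb E\big[X(1-e^{-z_0X});X\ge x\big].\tag{10}$$

The right side is at most $d(\psi'(z_0)-d)\le ed^2/\eta$. Since $d\le2\delta$ and $4e/(1-e^{-1})<18$, the second claim follows. ∎

### B. Proof of Theorem 3

For $\alpha<2$, the theorem follows from Lemmas 3 and 7 with the balanced cascade. Let $\alpha>2$, and put $K_0=\varepsilon^{-(\alpha-1)/\alpha}$. Implied constants depend only on $k$ and the size distribution.

*The oracle bound.* Use (2) with $q=2$, $\delta_1=1/K_0$ and $\delta_2=\varepsilon$. We may assume $K\le K_0$.

Since $\mathbb EX^2<\infty$, we have $\psi'(z)-\psi'(0)\sim z\Lambda\mathbb EX^2$ as $z\to0$. For $\delta=\varepsilon$, Appendix A therefore has $z_0\asymp\varepsilon$ and $\ell_2\ge1/(z_0\psi'(z_0))\gtrsim\varepsilon^{-2}$. Thus $x_2\gtrsim1/(\varepsilon K_0)$, and (10) gives

$$J_2(x_2)\lesssim\varepsilon^2\,\mathbb E[X^2;X\ge x_2]\lesssim\varepsilon^2(\varepsilon K_0)^{\alpha-2}.$$

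The term $(i,j)=(1,2)$ of the sum in (2) is therefore $O((\varepsilon K_0)^{\alpha-1})=O(1/K_0)$. The other two terms are $O(1/K_0)$ by Lemma 2. Hence $K\gtrsim K_0$.

For the rest of the proof, let the sampling rate be $1/\theta$, and let $T$ be the position of a flow's $k$-th mark. Then $P(T<x)\asymp\min(1,x/\theta)^k$. We apply Lemmas 5 and 6 to queue 2, with $A=\min(X,T)$ and $Y=(X-T)^+$.

*Sufficiency of $k=\lfloor\alpha\rfloor$.* Take $\theta=\varepsilon^{-1/\alpha}$. Since $k+1>\alpha$,

$$\varepsilon_1-\varepsilon=\Lambda\mathbb EY\asymp\mathbb E\big[X\min(1,X/\theta)^k\big]\asymp\theta^{1-\alpha}.$$

So $R_1$, $a$, $V$ and $a\mathbb EA$ are all $O(K_0)$, and $R_2\asymp\theta\le K_0$. Since $k<\alpha$,

$$h(v)\lesssim a\theta^{-k}\,\mathbb E[X^k;X>v]\lesssim\theta^{\alpha-1-k}(1+v)^{k-\alpha}.$$

Hence $\|h\|^2\le h(0)=O(1)$, and $\int_0^{b\theta}h\le1/2$ for a small constant $b>0$. The latter bound gives $D(\omega)\ge(1-e^{-b\theta\omega})/2$. Splitting the integral of Lemma 6 at $1/\theta$, we obtain

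$$\|u\|^2\lesssim\int_0^\infty\min\big(R_2,1/(\theta\omega)\big)^2d\omega+\|h\|^2\lesssim R_2/\theta+1\lesssim1 .$$

Lemma 5 now gives $\bar N=O(K_0)$.

*Insufficiency of $k<\lfloor\alpha\rfloor$.* Lemma 5 and $\bar N\ge1/2$ give $\bar N\gtrsim R_1+R_2$. If $\theta\le1$ or $R_2<4$, this is already of order at least $1/\varepsilon$.

Otherwise $\mathbb EA^2\gtrsim1$. Also $\varepsilon_1\asymp\Lambda\mathbb EY\asymp\theta^{-k}$, because $k+1<\alpha$. With $\nu=\min(k,\alpha-2)$,

$$\mathbb EY^2\lesssim\mathbb E\big[X^2\min(1,X/\theta)^k\big]\lesssim\theta^{-\nu}.$$

By the Cauchy–Schwarz inequality, for every $\omega>0$,

$$\|u\|^2\ge2\omega\Big(\int_0^\infty e^{-\omega v}u(v)\,dv\Big)^2=2\omega\Big(\frac1{D(\omega)}-1\Big)^2 .$$

Moreover $D(\omega)\le1/R_2+\omega a\mathbb EY^2/2$. Choosing $\omega=2/(R_2a\mathbb EY^2)$ and using $R_2\ge4$ yields

$$V\|u\|^2\ge\frac{R_2\,\mathbb EA^2}{4\,\mathbb EY^2}\gtrsim\frac{\theta^{\nu-k}}\varepsilon .$$

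By Lemma 5,

$$\bar N\gtrsim\theta^k+\frac{\theta^{\nu-k}}\varepsilon\ge\varepsilon^{-k/(2k-\nu)} .$$

If $\nu=k$, the exponent is 1. Otherwise it is $k/(2k+2-\alpha)$, which exceeds $(\alpha-1)/\alpha$ because

$$k\alpha-(\alpha-1)(2k+2-\alpha)=(\alpha-2)(\alpha-1-k)>0 .$$

In both cases the cost exceeds $K_0$ by a positive power of $1/\varepsilon$. ∎
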